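# A sharp limit for explicit error estimates in Newton's method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Newton's method is studied in Banach spaces when $F''(x)-F''(x_0)$ is bounded by a sum of $s\geqslant1$ powers of $\|x-x_0\|$, with arbitrary positive exponents, and the majorant has two distinct positive zeros. An a priori error estimate is called explicit if it is definable in an o-minimal expansion of the real exponential field. This covers finite formulas built from exponentials, logarithms, zeros and extrema. We prove that an explicit estimate can certify, asymptotically and for all data, a fraction $c$ of the worst-case number of correct digits if and only if $c<2^{-s}$. It can stay within $d$ steps of the worst-case error if and only if $d>s$. In Gutiérrez's case $s=1$ the threshold is $1/2$, whereas his estimate guarantees no positive fraction uniformly in the exponent. For bounded exponents every $c<1$ is possible, but $c=1$ already fails for the cubic majorant.

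*Keywords:* Newton's method; Majorizing sequences; Error estimates; Lower bounds; O-minimal structures

*AMS classification:* 65J15, 47J25, 03C64

## 1. Introduction

Consider an equation $F(x)=0$, where $F$ maps an open convex subset $\Omega$ of a Banach space into another Banach space and has a second Fréchet derivative. Given $x_0\in\Omega$ for which $\Gamma_0=F'(x_0)^{-1}$ exists and is bounded, the Newton iterates are

$$x_{n+1}=x_n-F'(x_n)^{-1}F(x_n).$$

We suppose that $\|\Gamma_0F(x_0)\|\leqslant a$, $\|\Gamma_0F''(x_0)\|\leqslant b$ and

$$\|\Gamma_0(F''(x)-F''(x_0))\|\leqslant\sum_{i=1}^s k_i\|x-x_0\|^{p_i},\qquad x\in\Omega,\tag{1.1}$$

with $a,b,k_i>0$ and $0<p_1\leqslant\dots\leqslant p_s$. Gutiérrez [8] introduced the case $s=1$, weakening a hypothesis of Huang [10]. General centred conditions are treated in [5]. The corresponding majorant is

$$f(t)=a-t+\frac b2t^2+\sum_{i=1}^s\frac{k_i\,t^{p_i+2}}{(p_i+1)(p_i+2)}.\tag{1.2}$$

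Let $\mathcal D_s$ be the set of these functions that have two distinct positive zeros $r_1<r_2$. We identify $f$ with its data $(a,b,k_i,p_i)$, and write $N(t)=t-f(t)/f'(t)$ and $t_n=N^n(0)$.

If $f\in\mathcal D_s$ and $\overline{B(x_0;r_1)}\subseteq\Omega$, the majorant principle [6, 11] says that $\{x_n\}$ is well defined, converges to a solution $x^*$, and satisfies

$$\|x^*-x_n\|\leqslant e_n(f):=r_1-t_n.\tag{1.3}$$

Equality holds for the real equation $f=0$, with $|t|^{p_i+2}$ in place of $t^{p_i+2}$. So $e_n(f)$ is the exact worst-case error, and finding an a priori estimate amounts to bounding it by a formula.

Exact formulas are known for the quadratic majorant [7, 12] and for the rational majorant of Smale's theory [13]. For $s=1$, Gutiérrez [8, Theorems 2.4 and 2.7] extended Ostrowski's argument and obtained

$$e_n(f)\leqslant\frac{(r_2-r_1)\,\theta^{2^n}}{R-\theta^{2^n}},\qquad \theta=R\,\frac{r_1}{r_2},\qquad R=\sup_{0\leqslant t<r_1}\frac{r_1-N(t)}{r_2-N(t)}\Big(\frac{r_2-t}{r_1-t}\Big)^2.\tag{1.4}$$

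Estimates of this form also accompany later theorems with more general majorants [4, 5]. The lower estimate in [8] has a smaller base than $\theta$, which leaves a doubly exponential gap. The optimal base is a value of a Böttcher function. Such functions usually satisfy no algebraic differential equation [1], but this does not tell us how good an inequality can be.

In this paper we determine how far (1.4) can be improved by explicit formulas, in the sense defined in Section 2. For every $d>s$ we construct an explicit estimate on $\mathcal D_s$ that is never more than $d$ steps behind $e_n(f)$. We then show that every explicit estimate certifies less than the fraction $2^{-s}$ of the correct digits for some polynomial equation. Thus, in the setting of [8], a delay of two steps can be achieved and a delay of one step cannot. The delay of (1.4) is unbounded.

Finally, we consider bounded exponents. There the loss can be made arbitrarily small, but it cannot be removed even for the cubic majorant.

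## 2. Main results

A lower bound for formulas requires a class of formulas. Fix an o-minimal expansion of $(\mathbb R,+,\cdot,\exp)$, and call a function *explicit* if it is definable in it with real parameters. One may take $(\mathbb R,+,\cdot,\exp)$ itself [14], or adjoin all analytic functions restricted to compact boxes [3]. We use only two standard facts [2].

**(E1)** Constants, arithmetic operations, $\exp$ and $\log$ are explicit. The class is closed under composition, definition by finitely many cases, taking the first or second zero, suprema and infima over real variables, and limits. Where necessary, an infinite limit is replaced by $0$.

**(E2)** An explicit function on an interval has a limit in $[-\infty,\infty]$ at each endpoint.

The right-hand side of (1.4) is explicit in the data and in $n$, regarded as a real variable. A fixed number of Newton steps is also allowed. The integer part is not.

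We begin with Ostrowski's identity and some familiar consequences of convexity (cf. [6, 8]). Put

$$\Lambda(t)=\log\frac{r_2-t}{r_1-t},\qquad A(t,r)=\int_0^1(1-\zeta)f''\big((1-\zeta)t+\zeta r\big)\,d\zeta,\qquad h(t)=\log\frac{A(t,r_2)}{A(t,r_1)}.$$

**Lemma 2.1.** *Let $t_0<r_1<r_2$. Let $f\in C^2[t_0,r_2]$ vanish at $r_1$ and $r_2$, with $f''$ positive and nondecreasing. For $t_0\leqslant u\leqslant t<r_1$ we have $t<N(t)<r_1$ and*

$$0\leqslant N'(t)\leqslant\frac12,\qquad \frac{r_1-N(u)}{r_1-N(t)}\leqslant\Big(\frac{r_1-u}{r_1-t}\Big)^2,\tag{2.1}$$

$$\Lambda(N(t))=2\Lambda(t)+h(t),\qquad h(t)\geqslant0.\tag{2.2}$$

*For $t_n=N^n(t_0)$, the limit $\mu=\lim 2^{-n}\log(1/(r_1-t_n))$ exists in $(0,\infty)$, and*

$$2^n\mu=\Lambda(t_n)+\sum_{i\geqslant0}2^{-i-1}h(t_{n+i}).\tag{2.3}$$

**Proof.** On $[t_0,r_1)$ we have $f>0>f'$. Taylor's formula gives

$$r_j-N(t)=(r_j-t)^2\,\frac{A(t,r_j)}{|f'(t)|},\qquad j=1,2.$$

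The function $A$ is nondecreasing in both variables and $|f'|$ decreases. This proves $t<N(t)<r_1$, (2.2) and the last inequality in (2.1).

Put $\vartheta=(r_1-N(t))/(r_1-t)$. Then $f(t)/|f'(t)|=(1-\vartheta)(r_1-t)$ and $f''(t)\leqslant2A(t,r_1)=2\vartheta|f'(t)|/(r_1-t)$. Hence

$$0\leqslant N'=ff''/f'^2\leqslant2\vartheta(1-\vartheta)\leqslant\tfrac12.$$

The remaining claims follow by iterating (2.2), since $h$ is bounded and $\Lambda(t_n)=\log(1/(r_1-t_n))+O(1)$. □

We call $\mu$ the *exponent* of the sequence, and write $\mu(f)$ when $f\in\mathcal D_s$ and $t_0=0$.

An *explicit estimate* on a set of majorants is an explicit positive function $E(f,x)$, $x\geqslant0$, such that $e_n(f)\leqslant E(f,n)$ for every $f$ in the set and every integer $n\geqslant0$. By (E2), the limit

$$\mu_E(f)=\lim_{x\to\infty}2^{-x}\log\frac1{E(f,x)}$$

exists, and it is at most $\mu(f)$. The *efficiency* of $E$ at $f$ is

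$$\frac{\mu_E(f)}{\mu(f)}=\lim_{n\to\infty}\frac{\log E(f,n)}{\log e_n(f)},$$

the asymptotic fraction of the correct digits that $E$ certifies. We say that $E$ has *delay* $d$ if $E(f,n+d)\leqslant e_n(f)$ for all $f$ and $n$. Delay $d$ implies efficiency at least $2^{-d}$ at every $f$.

For the next two lemmas, let $f\in\mathcal D_s$ with $s\geqslant1$, and put

$$p=p_s,\qquad \ell=\frac{r_1}{p+2},\qquad \nu=\min\{n: e_n(f)<\ell\}\geqslant1.$$

Shortly after step $\nu$, the term $h$ in (2.2) becomes negligible, uniformly in the data.

**Lemma 2.2.** *If $n\geqslant i\geqslant\nu+1$, then $\Lambda(t_n)\leqslant2^{n-i}(1+3\cdot2^{\nu+1-i})\Lambda(t_i)$.*

**Proof.** Let $t_\nu\leqslant t\leqslant r_1$, so that $t/t_\nu\leqslant(p+2)/(p+1)$. We have

$$h(t)=\int_{r_1}^{r_2}\frac{\partial_rA(t,r)}{A(t,r)}\,dr,\qquad \partial_rA(t,r)=\int_0^1\zeta(1-\zeta)f'''\big((1-\zeta)t+\zeta r\big)\,d\zeta.$$

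For $c\geqslant1$ and $z>0$, (1.2) gives $0\leqslant f'''(cz)\leqslant c^{p+1}f'''(z)$. Since $((p+2)/(p+1))^{p+1}<3$, it follows that $\partial_rA(t,r)\leqslant3\,\partial_rA(t_\nu,r)$. Also $A(t,r)\geqslant A(t_\nu,r)$. With (2.2), this yields

$$h(t)\leqslant3h(t_\nu)\leqslant3\Lambda(t_{\nu+1})\leqslant3\cdot2^{\nu+1-i}\Lambda(t_i).$$

Insert this bound in $2^{i-n}\Lambda(t_n)=\Lambda(t_i)+\sum_{j=i}^{n-1}2^{i-j-1}h(t_j)$. □

If $h$ is dropped from (2.2), the iteration can be run for any real time $z\geqslant0$. Define

$$S^z(t)=r_1-\frac{r_2-r_1}{\exp(2^z\Lambda(t))-1},\qquad\text{so that}\quad\Lambda(S^z(t))=2^z\Lambda(t).$$

This map increases with $t$ and $z$, and (2.2) gives

$$S^z(t_n)\leqslant t_{n+\lceil z\rceil}.\tag{2.4}$$

Let $g$ be obtained from $f$ by deleting its last term. Since $g<f$ for $t>0$, and $b>0$, we have $g\in\mathcal D_{s-1}$, with first zero $\rho<r_1$. Let $\{u_n\}$ be the Newton sequence of $g$ from $0$. We show that a bounded number of Newton steps suffices to pass from $\{u_n\}$ to the maps $S^z$.

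**Lemma 2.3.** (i) *For all $n$, $0\leqslant t_n-u_n\leqslant\ell$.*

(ii) *Let $M\geqslant0$ be an integer, $L=3M+4$ and $\eta=6\cdot2^{-M}$. For every $n\geqslant0$ there are integers $j,l\geqslant0$, with $l\leqslant L$ and $j+l\leqslant n$, such that*

$$t_n\leqslant S^{\,n-j-l+\eta}\big(N^l(u_j)\big).$$

**Proof.** (i) On $[0,\rho]$ we have $f\geqslant g\geqslant0$ and $0<-f'\leqslant-g'$. So $N$ dominates the Newton map of $g$. As $N$ is nondecreasing, $u_n\leqslant t_n$.

The real equation $g=0$ satisfies our hypotheses with the data of $f$. Hence (1.3) gives $\rho-u_n\leqslant r_1-t_n$, that is, $t_n-u_n\leqslant r_1-\rho$. For $v=f-g$, convexity of $g$ and $f'(r_1)<0$ give

$$\ell\,v'(r_1)=v(r_1)=g(\rho)-g(r_1)\geqslant-g'(r_1)(r_1-\rho)\geqslant v'(r_1)(r_1-\rho).$$

Thus $r_1-\rho\leqslant\ell$.

(ii) Put $i=\min\{n,\nu+1+M\}$. By Lemma 2.2, or trivially if $i=n$,

$$\Lambda(t_n)\leqslant2^{n-i}(1+3\cdot2^{-M})\Lambda(t_i).\tag{2.5}$$

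If $i\leqslant L$, take $j=0$ and $l=i$.

Otherwise take $j=i-L$ and $l=L$, and put $q=j+2M+2=i-M-2$. Then $q\leqslant\nu-1$, so $r_1-t_q\geqslant\ell$. By (i) and $0\leqslant N'\leqslant\frac12$,

$$0\leqslant t_q-N^{2M+2}(u_j)\leqslant2^{-2M-2}\ell\leqslant2^{-2M-2}(r_1-t_q).$$

Applying the last inequality of (2.1) $M+2$ times, we get

$$\frac{r_1-N^L(u_j)}{r_1-t_i}\leqslant(1+2^{-2M-2})^{2^{M+2}}\leqslant\exp(2^{-M}).$$

Now $\Lambda(t)=\log(1+(r_2-r_1)/(r_1-t))$, and $\log(1+cz)\leqslant c\log(1+z)$ for $c\geqslant1$, $z\geqslant0$. Therefore $\Lambda(t_i)\leqslant\exp(2^{-M})\Lambda(N^L(u_j))$. The claim follows from (2.5), because $\exp(4\cdot2^{-M})\leqslant2^\eta$. □

We can now define the new estimate. For $0\leqslant i\leqslant s$, let $f_i$ be (1.2) with only the first $i$ terms of the sum. Let $N_i$, $S_i^z$ and $t_n^{(i)}$ be the objects attached to $f_i$. For $x\geqslant0$ put $\tau_0(x)=S_0^x(0)$ and

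$$\tau_i(x)=\sup\Big\{S_i^z\big(N_i^l(\tau_{i-1}(y))\big):\ y,z\geqslant0,\ l\in\{0,\dots,L\},\ y+l+z\leqslant x\Big\}.$$

Set

$$E(f,x)=r_1-\tau_s(x-s)\quad(x\geqslant s),\qquad E(f,x)=r_1\quad(x<s).\tag{2.6}$$

**Theorem 2.4.** *Let $s\geqslant1$, $M\geqslant0$ and $L=3M+4$. Then (2.6) is an explicit estimate on $\mathcal D_s$. It has delay $d$ for every $d\geqslant s(1+6\cdot2^{-M})$.*

**Proof.** With $\eta=6\cdot2^{-M}$, we prove by induction on $i$ that

$$\tau_i(x)\leqslant t^{(i)}_{\lceil x\rceil+i},\qquad t_n^{(i)}\leqslant\tau_i(n+i\eta).\tag{2.7}$$

The first inequality also shows that $\tau_{i+1}$ is well defined. For $i=0$ we have $h=0$, so $\tau_0(n)=t^{(0)}_n$ and both inequalities hold.

Let $i\geqslant1$. By induction and Lemma 2.3(i), $\tau_{i-1}(y)\leqslant t^{(i)}_{\lceil y\rceil+i-1}$. By monotonicity and (2.4), each element of the set defining $\tau_i(x)$ is at most

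$$t^{(i)}_{\lceil y\rceil+i-1+l+\lceil z\rceil}.$$

Since $\lceil y\rceil+l+\lceil z\rceil\leqslant\lceil x\rceil+1$, the first inequality follows.

For the second, take $j,l$ from Lemma 2.3(ii), applied to $f_i$. Choose $y=j+(i-1)\eta$ and $z=n-j-l+\eta$. Then $t_j^{(i-1)}\leqslant\tau_{i-1}(y)$ and $y+l+z=n+i\eta$, as required.

For $i=s$, (2.7) gives $e_n(f)\leqslant E(f,n)$ and $E(f,n+s+s\eta)\leqslant e_n(f)$. The function $E$ is nonincreasing in $x$. It is explicit by (E1), since $s$ and $L$ are fixed. □

We turn to the lower bound. We add to a majorant a high power that is felt only very close to its first zero. The new exponent then depends on the whole number of steps needed to get there.

For $\delta>0$ put

$$\lambda=e^{-1-\delta},\qquad\varphi(\xi)=\lambda e^\xi-\xi.$$

This function has two simple zeros $0<\xi_1<1<\xi_2$. Let $\kappa(\delta)\in(0,\infty)$ be the exponent of its Newton sequence from $\xi=0$. Given $g\in\mathcal D_{s-1}$ with first zero $\rho$, define

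$$f_P(t)=g(t)+\frac{\lambda\rho\,|g'(\rho)|}{P}\Big(\frac t\rho\Big)^P.\tag{2.8}$$

**Lemma 2.5.** *For all large $P$, $f_P\in\mathcal D_s$. If $1<\gamma<2$ and $2^{-n}\log P_n\to\gamma\mu(g)$, then*

$$2\,\mu(f_{P_n})\log P_n\longrightarrow\gamma\,\kappa(\delta)\,\mu(g).$$

**Proof.** Use the coordinate $\xi=P(t/\rho-1)$. As $P\to\infty$, the function $Pf_P/(\rho|g'(\rho)|)$ tends to $\varphi$ in $C^2$ on compact sets. Hence, for large $P$, the strictly convex function $f_P$ has two positive zeros, whose coordinates tend to $\xi_1$ and $\xi_2$.

Newton's method, $\Lambda$ and $h$ are unaffected by this change of coordinate and scale. So the Newton maps converge, locally uniformly on $(-\infty,\xi_1]$, to

$$\mathcal N(\xi)=\frac{\lambda e^\xi(1-\xi)}{1-\lambda e^\xi}.$$

Take $P=P_n$, and let $\{t_j\}$ and $\{u_j\}$ be the Newton sequences of $f_P$ and $g$. We claim that $\xi(t_{n+1})\to0$. Since $\log(\rho-u_n)=-2^n(\mu(g)+o(1))$ and $1<\gamma<2$,

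$$P_n(\rho-u_n)\to\infty,\qquad P_n(\rho-u_{n+1})\to0.$$

By Lemma 2.3(i), $t_{n+1}\geqslant u_{n+1}$ and $t_n\leqslant u_n+r_1/P_n$. Thus $\liminf\xi(t_{n+1})\geqslant0$ and $\xi(t_n)\to-\infty$. Monotonicity of the Newton map now gives $\limsup\xi(t_{n+1})\leqslant\mathcal N(-K)$ for every $K>0$. As $\mathcal N(-K)\to0$ when $K\to\infty$, the claim follows.

Consequently $\xi(t_{n+1+i})\to\mathcal N^i(0)$ for each fixed $i$. The values $h(t_{n+1+i})$ are bounded uniformly in $i$ and large $n$, because the rescaled second derivatives lie between two positive constants on $[-1,\xi_2+1]$. Dominated convergence in (2.3) gives

$$2^{n+1}\mu(f_{P_n})=\Lambda(t_{n+1})+\sum_{i\geqslant0}2^{-i-1}h(t_{n+1+i})\longrightarrow\kappa(\delta).$$

Multiplication by $2^{-n}\log P_n$ completes the proof. □

This lemma is enough to exclude uniform efficiencies above $2^{-s}$. To exclude $2^{-s}$ itself, we show that exponents oscillate slightly as the two zeros merge. Oscillations of this kind in lacunary sums go back to Hardy [9].

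**Lemma 2.6.** *Let $t_*<m$. Let $\psi$ be explicit and real-analytic near $[t_*,m]$, with $\psi''>0$ and $\psi'''\geqslant0$ there. Suppose that $\psi(m)=\psi'(m)=0$ and*

$$3\psi''(m)\psi^{(4)}(m)\neq4\psi'''(m)^2.\tag{2.9}$$

*Let $\mu(\delta)$ be the exponent of the Newton sequence for $\psi-\delta$ starting at $t_*-\delta$. Then $\mu(\delta)$ is not explicit on any interval $(0,\delta_0)$.*

**Proof.** We may assume $m=0$. Write the zeros of $\psi-\delta$ as $c\mp\varepsilon$. The implicit function theorem, applied to $(\psi(c+\varepsilon)-\psi(c-\varepsilon))/(2\varepsilon)=0$, shows that $c$ and $\delta$ are analytic functions of $\varepsilon^2$ vanishing at $0$. They are also explicit for small $\varepsilon>0$.

Put $z=c-t$. Since $h$ is odd in $\varepsilon$, we can write $h=2\varepsilon\chi(z,\varepsilon^2)$, where $\chi$ is analytic near $[0,|t_*|]\times\{0\}$. It is nonnegative for real $\varepsilon$. At the origin,

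$$A=\psi''/2,\qquad A_t=\psi'''/3,\qquad A_r=\psi'''/6,\qquad A_{tr}=\psi^{(4)}/12.$$

Hence

$$\chi_0:=\partial_z\chi(0,0)=-\partial_t\partial_r\log A(0,0)=\frac{4\psi'''(0)^2-3\psi''(0)\psi^{(4)}(0)}{18\,\psi''(0)^2}\neq0.$$

Let $J(y)=\coth y-1/y$. For $y\geqslant0$ we have $0\leqslant J(y)\leqslant\min\{y,1\}$ and $|J'(y)|\leqslant1$. Put $z_n=c-t_n$ and $w_n=2^{-n}\Lambda(t_n)/(2\varepsilon)$. The definition of $\Lambda$ and (2.2) become

$$z_n=\frac1{2^nw_n}+\varepsilon J(2^n\varepsilon w_n),\qquad w_{n+1}=w_n+2^{-n-1}\chi(z_n,\varepsilon^2).\tag{2.10}$$

Here $w_0=\varepsilon^{-1}\operatorname{artanh}(\varepsilon/z_0)$. These formulas extend to $\varepsilon=0$, and each fixed $w_n$ is analytic in $\varepsilon^2$ near $0$.

All the following bounds are uniform in $n$ and in small $\varepsilon$. By (2.10), the $w_n$ lie between two positive constants, and

$$w_n(\varepsilon)=w(\varepsilon)+O(2^{-n}),\qquad z_n=O(2^{-n}+\varepsilon).$$

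The limit $w$ is continuous for $\varepsilon\geqslant0$ and equals $\mu/(2\varepsilon)$ for $\varepsilon>0$.

Put $D_n=(w_n(\varepsilon)-w_n(0))/\varepsilon^2$. Then

$$z_n(\varepsilon)-z_n(0)=\varepsilon J(2^n\varepsilon w_n)+O(2^{-n}\varepsilon^2|D_n|),$$

and the mean value theorem gives

$$D_{n+1}-D_n=\Big(\frac{\chi_0}2+O(2^{-n}+\varepsilon)\Big)\frac{J(2^n\varepsilon w_n)}{2^n\varepsilon}+O(4^{-n}|D_n|+2^{-n}).$$

The first term on the right and $D_0$ are bounded, so $D_n=O(n+1)$. Using the bounds on $J$ and $J'$, and writing $y=\varepsilon w(\varepsilon)$, we obtain

$$D_{n+1}-D_n=\frac{\chi_0}2\,\frac{J(2^ny)}{2^n\varepsilon}+Q_n(\varepsilon),\qquad Q_n(\varepsilon)=O(2^{-n}).$$

For fixed $n$, the other terms of this identity have finite limits as $\varepsilon\to0$, and hence so does $Q_n$. Summing over $n$ and using dominated convergence, we find a constant $C$ such that

$$\frac{w(\varepsilon)-w(0)}{\varepsilon^2}=\frac{\chi_0}2\,w(\varepsilon)\,T(y)+C+o(1),\qquad T(y)=\sum_{n\geqslant0}\frac{J(2^ny)}{2^ny}.\tag{2.11}$$

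Suppose that $\mu$ is explicit. Then so are $w$ and $y$, as functions of $\varepsilon$. Put $V(y)=T(y)+\frac13\log_2y$. By (2.11), $V(y(\varepsilon))$ is an explicit function plus $o(1)$. Since $y(\varepsilon)$ is continuous and comparable to $\varepsilon$, (E2) shows that $V$ has a limit $V_0\in[-\infty,\infty]$ at $0^+$.

The function $\sigma(y)=J(y)/y-\frac13$ is holomorphic for $|y|<\pi$ and is $O(y^2)$ at $0$. Moreover $V(y/2)-V(y)=\sigma(y/2)$. Therefore $V_0$ is finite, and

$$T(y)=V_0-\tfrac13\log_2y-\sum_{n\geqslant1}\sigma(2^{-n}y),\qquad0<y<2\pi.$$

The last series is holomorphic for $|y|<2\pi$, and $T$ is holomorphic for $\operatorname{Re}y>0$. By the identity theorem, $T(\pi i+u)$ stays bounded as $u\to0^+$. However, for $y=\pi i+u$,

$$yT(y)+\frac4{3y}=\sum_{n\geqslant0}2^{-n}\coth(2^nu)\geqslant\coth u\longrightarrow\infty.$$

This contradiction proves the lemma. □

**Note.** The substitution $t=\xi-1-\delta$ turns $\varphi$ into $\psi-\delta$ with $\psi(t)=e^t-1-t$, and turns $\xi=0$ into $t=-1-\delta$. Condition (2.9) reads $3\neq4$. So $\kappa(\delta)$ is not explicit.

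**Theorem 2.7.** *Let $s\geqslant1$ and let $E$ be an explicit estimate on $\mathcal D_s$. There is a polynomial $f\in\mathcal D_s$, with all $p_i$ even integers, at which the efficiency of $E$ is strictly less than $2^{-s}$.*

**Proof.** Let $\mathcal P_j$ consist of the members of $\mathcal D_j$ whose $p_i$ are even integers. Call an explicit function $\Phi$ on $\mathcal D_j$ *good* if

$$2^{-j}\mu(f)\leqslant\Phi(f)\leqslant\mu(f),\qquad f\in\mathcal P_j.$$

If the theorem fails, then $\mu_E$ is good on $\mathcal D_s$.

Let $\Phi$ be good on $\mathcal D_j$, with $j\geqslant1$. For $g\in\mathcal D_{j-1}$ and $\delta>0$, take $f_P$ from (2.8) and put

$$\Psi(g,\delta)=\lim_{P\to\infty}2\,\Phi(f_P)\log P.$$

The limit over real $P$ exists by (E2), and $\Psi$ is explicit by (E1).

Let $g\in\mathcal P_{j-1}$ and $1<\gamma<2$. We may evaluate the limit along even integers $P_n$ with $2^{-n}\log P_n\to\gamma\mu(g)$. Then $f_{P_n}\in\mathcal P_j$ for large $n$, and Lemma 2.5 gives

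$$2^{-j}\gamma\,\kappa(\delta)\mu(g)\leqslant\Psi(g,\delta)\leqslant\gamma\,\kappa(\delta)\mu(g).$$

The middle term does not depend on $\gamma$. Letting $\gamma\to2$ on the left and $\gamma\to1$ on the right, we get

$$2^{-(j-1)}\kappa(\delta)\mu(g)\leqslant\Psi(g,\delta)\leqslant\kappa(\delta)\mu(g).\tag{2.12}$$

In particular, $\Psi(\cdot,1)/\kappa(1)$ is good on $\mathcal D_{j-1}$.

Descending from $j=s$, we obtain a good function on $\mathcal D_1$. For $j=1$ the two bounds in (2.12) coincide. So, for a fixed quadratic $g$, the function $\kappa(\delta)=\Psi(g,\delta)/\mu(g)$ is explicit. This contradicts the Note. □

The proof uses only $\mu_E$. It therefore also applies to bounds $C(f)\,\theta(f)^{2^n}$ in which the base $\theta$ is explicit and the factor $C$ is arbitrary. Combining Theorems 2.4 and 2.7 gives the exact thresholds.

**Corollary 2.8.** *Let $s\geqslant1$. An explicit estimate with efficiency at least $c$ throughout $\mathcal D_s$ exists if and only if $c<2^{-s}$. An explicit estimate with delay $d$ on $\mathcal D_s$ exists if and only if $d>s$.*

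For bounded exponents the threshold for the efficiency is $1$. The next result includes the cubic and Hölder majorants of [8].

**Theorem 2.9.** (i) *Given $s\geqslant1$, $\bar p>0$ and $c<1$, there is an explicit estimate with efficiency at least $c$ at every $f\in\mathcal D_s$ with $p_s\leqslant\bar p$.*

(ii) *Let $s=1$, and fix $b>0$, $k_1=k>0$ and $p_1=p\in(0,1]$. No explicit estimate has efficiency $1$ for all $a$ such that $f\in\mathcal D_1$.*

**Proof.** (i) By (2.1), $e_n(f)\leqslant2^{-n}r_1$, so $2^\nu\leqslant2(\bar p+2)$. Choose an integer $L$ with $2^L\geqslant4(\bar p+2)$. Put $E(f,x)=r_1-S^{x-L}(t_L)$ for $x\geqslant L$, and $E(f,x)=r_1$ otherwise. By (2.4) this is an explicit estimate, and $\mu_E=2^{-L}\Lambda(t_L)$. By Lemma 2.2 its efficiency is at least $(1+12(\bar p+2)2^{-L})^{-1}$, which tends to $1$ as $L\to\infty$.

(ii) Let $m$ be the positive zero of $f'$, which does not depend on $a$. Let $a_*\in(0,m)$ be the value of $a$ for which $f(m)=0$, and let $\psi$ be the corresponding function (1.2). For $a=a_*-\delta$ we have $f=\psi-\delta$ and $t_1=a_*-\delta$. Moreover,

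$$3\psi''(m)\psi^{(4)}(m)-4\psi'''(m)^2=kp\,m^{p-2}\big[3(p-1)b-(p+3)km^p\big]<0.$$

The sequence started at $t_1$ has exponent $2\mu(f)$, so Lemma 2.6 shows that $\mu(f)$ is not an explicit function of $a$. It therefore cannot equal $\mu_E(f)$ for all $a$. □

## 3. Examples and concluding remarks

We first compare (1.4) with the threshold $1/2$ for $s=1$.

**Example 3.1.** Take $g(t)=(1-t)(2-t)/3$ and $\lambda=1/4$ in (2.8). Then

$$f_P(t)=\frac23-t+\frac{t^2}3+\frac{t^P}{12P},\qquad a=b=\frac23,\quad k=\frac{P-1}{12},\quad p=P-2.$$

By the proof of Lemma 2.5, $r_j=1+(\xi_j+o(1))/P$. Since $R\geqslant e^{-h(0)}$, the base in (1.4) satisfies

$$\log(1/\theta)\leqslant\Lambda(0)+h(0)=\Lambda(2/3)-\Lambda(0)=O(1/P).$$

On the other hand, $1-u_n=1/(2^{2^n}-1)$. For the least $n$ with $2^{2^n}\geqslant P+1$, the value $\Lambda(u_n)$ is bounded below by a positive constant. Hence

$$\mu(f_P)\geqslant2^{-n}\Lambda(u_n)\geqslant\frac{\text{const}}{\log P}.$$

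So the efficiency of (1.4) on this family is $O((\log p)/p)$. In particular, (1.4) has no finite delay on $\mathcal D_1$.

For $P=1000$, sign changes give $1.00035<r_1<1.00036$ and $1.00215<r_2<1.00216$. It follows that $\log(1/\theta)<0.0037$ and $\Lambda(u_4)>1.75$. The single choice $y=4$, $l=0$ in the definition of $\tau_1$ then gives the comparison in Table 1.

Table 1. Comparison for $P=1000$

| Estimate | $\mu_E$ | Steps needed to certify an error of $10^{-16}$ |
|---|---|---|
| (1.4) | $<0.0037$ | at least 14 |
| (2.6) | $>0.054$ | at most 10 |

**Example 3.2.** For the cubic of [8, Example 3.3], with $a=\frac13$, $b=\frac12$, $k=\frac14$, formula (2.3) gives $e^{-\mu}\approx0.1149$, while $\theta\approx0.1165$. Here (1.4) already has efficiency about $0.994$. By Theorem 2.9, its loss can be reduced as far as desired, but no explicit estimate removes it for all admissible $a$.

The threshold $2^{-s}$ depends on allowing unbounded exponents. These are meaningful because (1.1) is centred at $x_0$. A Hölder condition with exponent greater than one, imposed on all pairs of points, would make $F''$ constant.

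The lower bound concerns formulas, and does not prevent computing $e_n(f)$ by $n$ scalar iterations. For $s=1$ the source of the loss can be identified. The $u_j$ are then known in closed form, and by (2.4) and Lemma 2.3 the quantity

$$r_1-\max\big\{S^{n-j-l}(N^l(u_j)):\ j,l\in\mathbb Z_{\geqslant0},\ l\leqslant L,\ j+l\leqslant n\big\}$$

bounds $e_n(f)$ and asymptotically certifies at least the fraction $2^{-\eta}$ of the correct digits. It involves a maximum over an unbounded range of integers, which (E1) does not allow. The factor $1/2$ is the exact cost of doing without that operation.

## References

[1] P.-G. Becker and W. Bergweiler, Hypertranscendency of conjugacies in complex dynamics, *Math. Ann.* **301** (1995) 463–468.

[2] L. van den Dries, *Tame Topology and O-minimal Structures* (Cambridge University Press, Cambridge, 1998).

[3] L. van den Dries and C. Miller, On the real exponential field with restricted analytic functions, *Israel J. Math.* **85** (1994) 19–56.

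[4] J.A. Ezquerro, D. González and M.A. Hernández, Majorizing sequences for Newton's method from initial value problems, *J. Comput. Appl. Math.* **236** (2012) 2246–2258.

[5] J.A. Ezquerro, D. González and M.A. Hernández, A general semilocal convergence result for Newton's method under centered conditions for the second derivative, *ESAIM Math. Model. Numer. Anal.* **47** (2013) 149–167.

[6] O.P. Ferreira and B.F. Svaiter, Kantorovich's majorants principle for Newton's method, *Comput. Optim. Appl.* **42** (2009) 213–229.

[7] W.B. Gragg and R.A. Tapia, Optimal error bounds for the Newton–Kantorovich theorem, *SIAM J. Numer. Anal.* **11** (1974) 10–13.

[8] J.M. Gutiérrez, A new semilocal convergence theorem for Newton's method, *J. Comput. Appl. Math.* **79** (1997) 131–145.

[9] G.H. Hardy, On certain oscillating series, *Quart. J. Math.* **38** (1907) 269–288.

[10] Z. Huang, A note on the Kantorovich theorem for Newton iteration, *J. Comput. Appl. Math.* **47** (1993) 211–217.

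[11] L.V. Kantorovich and G.P. Akilov, *Functional Analysis* (Pergamon, Oxford, 1982).

[12] A.M. Ostrowski, *Solution of Equations in Euclidean and Banach Spaces* (Academic Press, New York, 1973).

[13] X. Wang, Convergence of Newton's method and inverse function theorem in Banach space, *Math. Comp.* **68** (1999) 169–186.

[14] A.J. Wilkie, Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function, *J. Amer. Math. Soc.* **9** (1996) 1051–1094.
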